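# A Short Convergence Proof for a Scaled Spectral-Conjugate Gradient Algorithm for Solvable Continuous Monotone Operator Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the global convergence theorem of Abubakar et al. (2021) for their scaled three-term projection algorithm. The operator is assumed monotone and continuous on $\mathbf R^n$, the constraint set closed and convex, and the problem solvable. Lipschitz continuity is not needed. The simplification comes from one observation: a long search direction is always followed by one of bounded length. Iterates and directions therefore have a joint cluster point, and the line search is examined only near that point. Two examples show that neither solvability nor continuity can be omitted.

## 1. Introduction

The problem considered here is

$$F(x)=0,\qquad x\in\mathscr C, \tag{1}$$

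where $F:\mathbf R^n\to\mathbf R^n$ is monotone and continuous and $\mathscr C\subseteq\mathbf R^n$ is nonempty, closed, and convex. Such equations occur, for instance, in signal recovery and image restoration [1, 2].

For large $n$, a common approach is to combine a conjugate gradient-type direction with the hyperplane projection step of Solodov and Svaiter [3]. Li and Zheng [4] did so for the scaled three-term directions of Bojari and Eslahchi [5], assuming $F$ uniformly monotone. Abubakar et al. [1] changed the denominators of these directions and proved convergence for monotone Lipschitz operators. Their proof imports from [2] a lower bound on the stepsize, the boundedness of the iterates and trial points, the limit $\alpha_k\|d_k\|\to0$, and the monotone decrease of the distance to a solution. It then supposes that the residuals stay away from zero and bounds all the directions from above and below.

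General analyses of projection methods have been given by Gonçalves and Menezes [6] and by Ou and Li [7]. Convergence without Lipschitz continuity is also known for related methods; see Feng et al. [8]. The closest arguments known to us are those of Jin et al. [9, Theorem 4.1] and Hamiss et al. [10, Theorem 1]. Both first prove $\alpha_k\|d_k\|\to0$, then deduce $\alpha_k\to0$ if the residuals stay away from zero, and finally pass to the limit in the last rejected trial step. Both rely on the boundedness of the whole sequence of directions, which in [9] comes from the hypothesis $\|d_k\|\le s_2\|F(x_k)\|$.

In this work, we prove the theorem of [1] using only a bounded *subsequence* of directions. The formula for $d_k$ supplies one at once, because its denominator is large whenever $d_{k-1}$ is long. This removes the stepsize formula, the lemma on the boundedness of all trial points and on $\alpha_k\|d_k\|\to0$, the two-sided estimate of all directions, and the Lipschitz constant.

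The remaining ingredients are known, and we prove each of them. The descent identity is that of [1, Lemma 1]. The distance inequality and its use in the last step go back to [3]. The use of continuity to control backtracking near a cluster point is familiar from the analysis of the Armijo rule [11, Section 1.2].

*Notations.* We write $\|\cdot\|$ for the Euclidean norm, $F_k$ for $F(x_k)$, and $\mathrm{Sol}(\mathscr C,F)$ for the solution set of (1). The Euclidean projection onto $\mathscr C$ is $P_{\mathscr C}$. We use the standard fact that $\|P_{\mathscr C}[x]-p\|\le\|x-p\|$ for all $x\in\mathbf R^n$ and $p\in\mathscr C$.

## 2. Motivation and Algorithm

We first write the two directions of [1] in a form that shows how they depend on the previous direction. Let $d_0=-F_0$. For $k\ge1$ and $d_{k-1}\neq0$, put $y_{k-1}=F_k-F_{k-1}$. The denominator used in [1] is $D_k=d_{k-1}^Tw_{k-1}$, where

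$$w_{k-1}=y_{k-1}+\left(1+\max\left\{0,-\frac{d_{k-1}^Ty_{k-1}}{\|d_{k-1}\|^2}\right\}\right)d_{k-1}.$$

With $u_k=d_{k-1}/D_k$ and $c_k=F_k^Tu_k$, the direction is

$$d_k=-\mu_1F_k+\left(\mu_1F_k^Ty_{k-1}-c_k\|y_{k-1}\|^2-\mu_2F_k^Td_{k-1}\right)u_k+(2-\mu_1)c_ky_{k-1}. \tag{2}$$

This is the direction PSTDF2 of [1]. The choice $\mu_2=0$ gives PSTDF1, so one proof covers both.

**Remark 1.** Since $D_k=\|d_{k-1}\|^2+\max\{0,d_{k-1}^Ty_{k-1}\}$, we have

$$D_k>0,\qquad \|u_k\|\,\|d_{k-1}\|\le1. \tag{3}$$

**Assumption 1.** The set $\mathscr C$ is nonempty, closed, and convex.

**Assumption 2.** For all $x,x'\in\mathbf R^n$, $(F(x)-F(x'))^T(x-x')\ge0$.

**Assumption 3.** The operator $F$ is continuous, and $\mathrm{Sol}(\mathscr C,F)\ne\emptyset$.

Theorem 1 of [1] lists only Assumptions 1 and 2. However, Lipschitz continuity is part of the problem statement there and is used in the proof, and the existence of a solution is tacitly assumed. Our hypotheses are thus weaker than those used in [1]. Section 4 shows that neither half of Assumption 3 can be deleted.

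**Algorithm 1** (PSTDF [1]).

**Input.** $x_0\in\mathscr C$, $\vartheta>0$, $t>0$, $0<\rho<1$, $1<\mu_1\le2$, $\mu_2\ge0$, and $\mathrm{tol}\ge0$. Set $k=0$.

**Step 1.** Stop if $\|F_k\|\le\mathrm{tol}$.

**Step 2.** Take $d_0=-F_0$ if $k=0$, and take $d_k$ from (2) otherwise.

**Step 3.** Let $\alpha_k$ be the largest $a\in\{\vartheta,\vartheta\rho,\vartheta\rho^2,\dots\}$ for which

$$-F(x_k+ad_k)^Td_k\ge ta\|d_k\|^2, \tag{4}$$

and put $z_k=x_k+\alpha_kd_k$.

**Step 4.** Stop if $z_k\in\mathscr C$ and $\|F(z_k)\|\le\mathrm{tol}$. Otherwise, put

$$x_{k+1}=P_{\mathscr C}[x_k-\eta_kF(z_k)],\qquad \eta_k=\frac{F(z_k)^T(x_k-z_k)}{\|F(z_k)\|^2}.$$

**Step 5.** Increase $k$ by one and return to Step 1.

## 3. Theoretical Results

The first two lemmas concern the direction and the line search.

**Lemma 1.** *Whenever $d_k$ is defined, $-F_k^Td_k\ge(\mu_1-1)\|F_k\|^2$.*

*Proof.* For $k=0$, this holds because $\mu_1\le2$. For $k\ge1$, multiply (2) by $-F_k^T$ and use $F_k^Tu_k=c_k$ and $F_k^Td_{k-1}=c_kD_k$ to get

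$$-F_k^Td_k=(\mu_1-1)\|F_k\|^2+\|F_k-c_ky_{k-1}\|^2+\mu_2c_k^2D_k .$$

The last two terms are nonnegative. □

**Lemma 2.** *Suppose $F$ is continuous and $F(\bar x)^T\bar d<0$. Then there is a trial step $a=\vartheta\rho^i$ such that $-F(x+ad)^Td>ta\|d\|^2$ for all $(x,d)$ near $(\bar x,\bar d)$.*

*Proof.* The function $-F(x+ad)^Td-ta\|d\|^2$ is continuous in $(x,d,a)$ and positive at $(\bar x,\bar d,0)$, so it is positive near that point. □

**Remark 2.** For continuous $F$, the algorithm is well defined. Indeed, if $F_k\ne0$, then $F_k^Td_k<0$ by Lemma 1. Hence $d_k\ne0$, as the next direction requires, and Step 3 terminates by Lemma 2. By (4),

$$F(z_k)^T(x_k-z_k)\ge t\alpha_k^2\|d_k\|^2>0, \tag{5}$$

so $F(z_k)\ne0$ and $\eta_k>0$.

Put $h_k=\eta_k\|F(z_k)\|$. The next lemma is the only place where monotonicity is used.

**Lemma 3.** *Under Assumptions 1–3, every $p\in\mathrm{Sol}(\mathscr C,F)$ satisfies*

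$$\|x_{k+1}-p\|^2\le\|x_k-p\|^2-h_k^2. \tag{6}$$

*Proof.* Monotonicity and $F(p)=0$ give $F(z_k)^T(z_k-p)\ge0$. Hence $\eta_kF(z_k)^T(x_k-p)\ge\eta_kF(z_k)^T(x_k-z_k)=h_k^2$, and

$$\|x_{k+1}-p\|^2\le\|x_k-p-\eta_kF(z_k)\|^2\le\|x_k-p\|^2-2h_k^2+h_k^2. \qquad □$$

**Theorem 1.** *Suppose Assumptions 1–3 hold and Algorithm 1 generates an infinite sequence $\{x_k\}$. Then $\{x_k\}$ converges to a solution of (1), and $\lim_{k\to\infty}\|F_k\|=0$.*

*Proof.* By (6), $\{x_k\}$ is bounded and $h_k\to0$. By continuity, $\{F_k\}$ and $\{y_k\}$ are bounded.

If $\|d_{k-1}\|\ge1$, then $\|u_k\|\le1$ and $|c_k|\le\|F_k\|$ by (3). The only term of (2) that contains $d_{k-1}$ explicitly is $\mu_2(F_k^Td_{k-1})u_k$, whose norm is at most $\mu_2\|F_k\|$, again by (3). Every term of (2) is therefore bounded, so $\|d_k\|\le M$ for a constant $M$ independent of $k$. Thus, of any two consecutive directions, one has norm at most $\max\{1,M\}$. Consequently, $(x_k,d_k)\to(\bar x,\bar d)$ along some infinite index set $K$, and $\bar x\in\mathscr C$.

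Suppose $F(\bar x)\ne0$. Passing to the limit in Lemma 1 gives $F(\bar x)^T\bar d<0$, so $\bar d\neq0$. By Lemma 2, one fixed trial step $a>0$ satisfies (4) for all large $k\in K$. For these $k$, we have $a\le\alpha_k\le\vartheta$, and (5) gives

$$ta^2\|d_k\|^2\le F(z_k)^T(x_k-z_k)=h_k\|F(z_k)\|.$$

Along $K$, the left side tends to $ta^2\|\bar d\|^2>0$. The right side tends to $0$, since $h_k\to0$ and $z_k=x_k+\alpha_kd_k$ is bounded along $K$. This contradiction shows that $F(\bar x)=0$.

Now take $p=\bar x$ in (6). The sequence $\|x_k-\bar x\|$ is nonincreasing and tends to $0$ along $K$. Hence $x_k\to\bar x$, and $F_k\to F(\bar x)=0$. □

**Remark 3.** It follows that, under Assumptions 1–3, the algorithm stops after finitely many iterations if $\mathrm{tol}>0$. If $\mathrm{tol}=0$, it either stops at a solution or converges to one.

## 4. Examples on Monotone Operator Equations

In both examples, $n=1$, $\mathscr C=\mathbf R$, $x_0=1$, and $\mathrm{tol}=0$. Assumptions 1 and 2 hold, but $\liminf_{k\to\infty}|F_k|=1$.

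**Example 1** (no solution). Let $F\equiv1$. By Remark 2, the algorithm runs indefinitely, and $F_k=1$ for every $k$.

**Example 2** (no continuity). Let $F(x)=\operatorname{sign}x$, with $F(0)=0$, so that $0$ solves (1). Suppose $x_k>0$. Then $d_k<0$ by Lemma 1. Condition (4) holds for all small $a>0$, and it forces $F(z_k)>0$, that is, $z_k>0$. In one dimension, $x_k-\eta_kF(z_k)=z_k$, so $x_{k+1}=z_k>0$. By induction, $F_k=1$ for every $k$.

## 5. Conclusions

The convergence theorem of [1] was proved for both PSTDF directions, for solvable problems with a continuous monotone operator and a closed convex constraint set. The proof needs only one cluster point of the pairs $(x_k,d_k)$, and the denominator introduced in [1] guarantees that such a point exists. Neither Lipschitz continuity nor an estimate valid for all directions or all stepsizes is required.
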